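# A Short Proof of the Regret Bound for Disposable Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear bandit in which no arm may be played twice. Korkut and Li (2021) showed that their Generalized UCB policy has regret $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, where $\bar\gamma\le1$ reflects how unequal the best arms are. We give a short, elementary proof of this theorem, with the policy and its confidence radius unchanged. Crossing optimal arms off a list replaces their regret decomposition lemma. A scalar convexity inequality replaces the self-normalized concentration theorem behind the confidence sets. The proof yields explicit constants, and it shows that ordinary LinUCB, run on the unused arms, has the same guarantee.

## Introduction

Consider a recommender that must show a new user $T$ different items. Each item has known features in $\mathbb R^d$, and its mean reward is an unknown linear function of those features. If repetition were allowed, every recommendation could be compared with one best item. Here the benchmark is a *set* of $T$ items, and an analysis has to decide what each recommendation should be compared with.

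Korkut and Li (2021) call this the *disposable linear bandit*. Their main theorem bounds the regret of an optimistic policy, UCBG, by $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$. The proof they outline has two layers. A key lemma rewrites the regret in terms of order statistics of the changing pool of unused arms. The standard LinUCB analysis is then adapted to this expression, using the confidence sets of Abbasi-Yadkori, Pál, and Szepesvári (2011).

**This Paper:** We simplify both layers. Our contributions are the following:

1. We remove the need for the decomposition lemma. We cross one arm per period off a list of the $T$ optimal arms. The regret then splits over periods by its definition, and the remaining list is a plan that UCBG could have chosen. We never have to identify the best arms in the unused pool.
2. We validate the confidence sets without the method of mixtures or a separate bound on the regularization bias. Each increment of the squared estimation error is a convex combination of two scalar terms, both controlled by the noise assumption. The only probability theorem we import is Ville's maximal inequality.
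3. We obtain slightly more than the original statement. The bound depends on $\sum_t\gamma_t^2$ in place of $\sum_t\gamma_t$, and it also holds for LinUCB, which does not optimize over subsets.

**Previous Work:** The model, the policy, the shrinkage factor and the theorem are due to Korkut and Li (2021). Our comparisons are with the proof outline in that paper. The problem is also treated in Chapter 1 of (Korkut 2022), whose proofs we have not been able to examine. We know of no later proof. Earlier, Vanchinathan et al. (2015) bounded the regret of a kernel UCB policy without repetition, with no shrinkage factor.

Matching chosen items to optimal ones by a bijection that fixes their common elements is a familiar exchange argument. It appears for matroid bandits as Lemma 1 of (Kveton et al. 2014). Our list builds one such bijection, chosen so that the shrinkage factor applies directly.

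On the estimation side, the statement of our Lemma 1 is known (Abbasi-Yadkori, Pál, and Szepesvári 2011). Its determinant argument, and the idea of following the squared error one step at a time, go back at least to Lai and Wei (1982). Dani, Hayes, and Kakade (2008) combined that recursion with Freedman's inequality, obtaining a larger radius. We apply convexity to it instead, which recovers the radius that UCBG uses. We also prove a standard comparison between two definitions of sub-Gaussianity; its sharp form is due to Leskelä and Zhukov (2025).

## Model: Disposable Linear Bandits

There is a collection $A$ of $K\ge T$ arms in $\mathbb R^d$. Arms with equal feature vectors count as different arms. For an unknown $\theta^*\in\mathbb R^d$, write $\mu(a)=\langle a,\theta^*\rangle$. In period $t=1,\dots,T$, a policy plays an unused arm $x_t$ and observes $r_t=\mu(x_t)+\eta_t$. We work under the assumptions of Korkut and Li:

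1. Boundedness: $\|\theta^*\|\le L$, and $\|a\|\le L$ for every $a\in A$.
2. Non-negative means: $\mu(a)\ge0$, and hence $\mu(a)\in[0,L^2]$, for every $a\in A$.
3. Centered noise with sub-Gaussian norm at most $\sigma>0$: that is, $\mathbb E_t[\eta_t]=0$ and $\mathbb E_t[e^{\eta_t^2/\sigma^2}]\le2$.

Here $\mathbb E_t$ conditions on the first $t-1$ periods and on $x_t$.

Fix a set $O_1$ of $T$ arms with the highest means. The regret along a run, and its expectation under a policy $\pi$, are

$$R=\sum_{a\in O_1}\mu(a)-\sum_{t=1}^T\mu(x_t),\qquad \mathrm{Reg}(\pi)=\mathbb E[R].$$

**Notation:**

- $A_t=A\setminus\{x_1,\dots,x_{t-1}\}$ is the set of arms available in period $t$.
- $\bar S=|S|^{-1}\sum_{a\in S}a$ is the average of a set of arms $S$.
- $\|x\|_V^2=x^\top Vx$, and $u^+=\max\{u,0\}$.

## The Algorithm: Generalized UCB

**Confidence Sets:** Fix any $\lambda>0$. For $0\le t\le T$, let

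$$V_t=\lambda I+\sum_{s=1}^t x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s=1}^t r_sx_s,\qquad \Theta_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta\},$$

where the radius is the one specified by Korkut and Li:

$$\beta=\sigma\sqrt{2\log T+D}+\sqrt\lambda\,L,\qquad D=d\log\Big(1+\frac{TL^2}{d\lambda}\Big).$$

The optimistic value of a vector $a\in\mathbb R^d$ is the convex function

$$\mathrm{UCB}_t(a)=\max_{\theta\in\Theta_t}\langle a,\theta\rangle=\langle a,\hat\theta_t\rangle+\beta\|a\|_{V_t^{-1}}.$$

Whenever $\theta^*\in\Theta_t$, the Cauchy–Schwarz inequality gives

$$\mu(a)\le\mathrm{UCB}_t(a)\le\mu(a)+2\beta\|a\|_{V_t^{-1}}.\tag{1}$$

**Generalized UCB:** In period $t$, UCBG finds the most optimistic plan for the rest of the horizon, and plays the most optimistic arm in that plan:

$$S_t\in\operatorname*{argmax}_{S\subset A_t,\ |S|=T-t+1}\mathrm{UCB}_{t-1}(\bar S),\qquad x_t\in\operatorname*{argmax}_{a\in S_t}\mathrm{UCB}_{t-1}(a).\tag{2}$$

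Ties may be broken arbitrarily. Korkut and Li write the first objective as $\max_{\theta\in\Theta_{t-1}}\sum_{a\in S}\langle a,\theta\rangle$. This is $T-t+1$ times ours, so the policy is the same.

## The Guarantee

**Shrinkage Factor:** Let $\gamma_t\in[0,1]$ be any number with the following property. Whenever $S\subset A$ has $K-t+1$ arms and $O$ consists of $T-t+1$ best arms of $S$,

$$\min_{a\in O}\mu(a)\le\gamma_t\,\mu(\bar O).\tag{3}$$

This is condition (6) of Korkut and Li with the denominator cleared. Put $\bar\gamma=\frac1T\sum_{t=1}^T\gamma_t$.

Their theorem refers both to high probability and to expected regret. We prove both forms.

**Theorem 1.** *Let*

$$B=\sqrt{(L^4+4\beta^2)\,D\sum_{t=1}^T\gamma_t^2}.$$

*Under UCBG, $R\le B$ with probability at least $1-1/T$, and $\mathrm{Reg}(\mathrm{UCBG})\le B+L^2\bar\gamma$. For fixed $L,\sigma,\lambda$, both bounds are*

$$O\big(\sqrt{\bar\gamma}\,d\sqrt T\,\log(1+T)\big).$$

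We use two facts about least squares, both proved in the next section. They involve the *leverage* $p_t=\|x_t\|^2_{V_t^{-1}}$ of the arm played in period $t$.

**Lemma 1.** *Under any policy:*

*(a) $0\le p_t<1$, $\ \|x_t\|^2_{V_{t-1}^{-1}}=p_t/(1-p_t)$, and $\sum_{t=1}^Tp_t\le D$.*

*(b) With probability at least $1-1/T$, $\theta^*\in\Theta_t$ for all $0\le t\le T$.*

*Proof of Theorem 1.* Start with the list $O_1$ of optimal arms. In period $t$, cross one arm $o_t$ off the current list $O_t$ to obtain $O_{t+1}$:

> Cross off $x_t$ if it is on the list. Otherwise, cross off a listed arm of lowest mean.

No played arm stays on the list, so $O_t\subset A_t$ and $|O_t|=T-t+1$. Every optimal arm is crossed off exactly once, so $R=\sum_t\big(\mu(o_t)-\mu(x_t)\big)$.

Condition (3) applies to $O_t$, which consists of $T-t+1$ best arms among the $K-t+1$ arms of $O_t\cup(A\setminus O_1)$. Hence either $o_t=x_t$, or $\mu(o_t)\le\gamma_t\mu(\bar O_t)$. Since $\mu(x_t)\ge\gamma_t\mu(x_t)$, it follows that

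$$R\le\sum_{t=1}^T\gamma_tg_t,\qquad\text{where } g_t=\big(\mu(\bar O_t)-\mu(x_t)\big)^+\le L^2.\tag{4}$$

Now suppose the event of Lemma 1(b) holds. Then

$$\mu(\bar O_t)\le\mathrm{UCB}_{t-1}(\bar O_t)\le\mathrm{UCB}_{t-1}(\bar S_t)\le\mathrm{UCB}_{t-1}(x_t)\le\mu(x_t)+2\beta\sqrt{\frac{p_t}{1-p_t}}.\tag{5}$$

The outer inequalities follow from (1) and Lemma 1(a). The second holds because $O_t$ is a feasible plan in (2). The third follows from convexity and the choice of $x_t$.

By (4) and (5),

$$g_t^2=p_tg_t^2+(1-p_t)g_t^2\le(L^4+4\beta^2)\,p_t.$$

Applying Cauchy–Schwarz to (4) and using $\sum_tp_t\le D$ gives $R\le B$.

The event fails with probability at most $1/T$, and (4) still gives $R\le L^2T\bar\gamma$ when it does. Therefore $\mathbb E[R]\le B+L^2\bar\gamma$. The stated order follows because $\sum_t\gamma_t^2\le T\bar\gamma$, $\bar\gamma\le\sqrt{\bar\gamma}$, and both $D$ and $\beta^2$ are $O(d\log(1+T))$. ∎

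**Relation to the Earlier Book-Keeping:** The key lemma of Korkut and Li was not used, but the list recovers it with one more observation. An available arm that is not listed either lies outside $O_1$ or was crossed off as a worst arm of a longer list. In both cases it is no better than any listed arm. So $\min_{a\in O_t}\mu(a)$ is the $(T-t+1)$-th highest mean in $A_t$, and $\mu(o_t)-\mu(x_t)=\big(\min_{a\in O_t}\mu(a)-\mu(x_t)\big)^+$. Summing over $t$ gives their identity.

## Confidence Sets by Convexity

*Proof of Lemma 1(a).* Since $V_{t-1}=V_t-x_tx_t^\top$, we have $\det V_{t-1}=(1-p_t)\det V_t$. Both matrices are positive definite, so $0\le p_t<1$. Telescoping, and then applying the AM–GM inequality to the eigenvalues of $V_T$, gives

$$\sum_{t=1}^Tp_t\le\sum_{t=1}^T\log\frac1{1-p_t}=\log\frac{\det V_T}{\lambda^d}\le d\log\frac{\operatorname{tr}V_T}{d\lambda}\le D.$$

The rank-one inverse formula says that, for every $z\in\mathbb R^d$,

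$$\|z\|^2_{V_{t-1}^{-1}}=\|z\|^2_{V_t^{-1}}+\frac{(x_t^\top V_t^{-1}z)^2}{1-p_t}.\tag{6}$$

Taking $z=x_t$ gives the remaining claim. ∎

**The Noise:** Let $\xi=\eta_t/\sigma$. Assumption 3 implies

$$\mathbb E_t\big[e^{\xi^2/2}\big]\le\sqrt2,\qquad \mathbb E_t\big[e^{u\xi-u^2/2}\big]\le1\quad\text{for all }u\in\mathbb R.\tag{7}$$

The first bound is Jensen's inequality. For the second, Cauchy–Schwarz applied to the power series gives

$$(e^{u^2/2}-1)(e^{\xi^2}-1)\ge\big(e^{|u\xi|/\sqrt2}-1\big)^2=\sum_{k\ge2}\big(2^{k/2}-2^{1-k/2}\big)\frac{|u\xi|^k}{k!}\ge e^{u\xi}-1-u\xi,$$

since $2^{k/2}-2^{1-k/2}\ge1$ for $k\ge2$. Taking expectations yields $e^{u^2/2}-1\ge\mathbb E_t[e^{u\xi}]-1$, as required.

*Proof of Lemma 1(b).* Define

$$z_t=V_t(\hat\theta_t-\theta^*)=\sum_{s=1}^t\eta_sx_s-\lambda\theta^*,\qquad \Phi_t=\|\hat\theta_t-\theta^*\|_{V_t}^2=\|z_t\|^2_{V_t^{-1}}.$$

Then $\Phi_0\le\lambda L^2$, and we must show that $\Phi_t\le\beta^2$ for all $t$.

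Put $h_t=x_t^\top V_t^{-1}z_{t-1}/(1-p_t)$. Expanding $\Phi_t=\|z_{t-1}+\eta_tx_t\|^2_{V_t^{-1}}$ and using (6) with $z=z_{t-1}$ gives

$$\Phi_t-\Phi_{t-1}=p_t\,\eta_t^2+(1-p_t)\,(2h_t\eta_t-h_t^2).$$

This is a convex combination, and both $p_t$ and $h_t$ are fixed under $\mathbb E_t$. Convexity of the exponential and (7), with $u=h_t/\sigma$, therefore give

$$\mathbb E_t\Big[\exp\frac{\Phi_t-\Phi_{t-1}}{2\sigma^2}\Big]\le\sqrt2\,p_t+(1-p_t)\le e^{p_t/2}.$$

Thus

$$M_t=\exp\Big(\frac{\Phi_t-\Phi_0}{2\sigma^2}-\frac12\sum_{s=1}^tp_s\Big)$$

is a non-negative supermartingale with $M_0=1$. Ville's inequality states that any such process satisfies $\mathbb P(\max_tM_t\ge c)\le1/c$ for every $c>0$ (see Lattimore and Szepesvári 2020, Chapter 3). Take $c=T$ and use part (a). With probability at least $1-1/T$, for all $0\le t\le T$,

$$\Phi_t\le\lambda L^2+\sigma^2(2\log T+D)\le\beta^2.\qquad∎$$

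## A Fast Alternative

The optimization in (2) ranges over exponentially many subsets, which led Korkut and Li to approximate it with a heuristic. The guarantee itself does not require this optimization.

**Corollary 1.** *Theorem 1 also holds for LinUCB on the unused arms, that is, for the policy $x_t\in\operatorname{argmax}_{a\in A_t}\mathrm{UCB}_{t-1}(a)$.*

*Proof.* The selection rule was used only in (5), to obtain $\mathrm{UCB}_{t-1}(\bar O_t)\le\mathrm{UCB}_{t-1}(x_t)$. For LinUCB, this follows from convexity and $O_t\subset A_t$. ∎

## Conclusion

We proved the regret bound for Generalized UCB by comparing each decision with what remains of a list of optimal arms. A single estimate, $\sum_tp_t\le D$, controlled both the estimation error and the regret. Since the argument also covers LinUCB, the factor $\sqrt{\bar\gamma}$ does not by itself explain the advantage of planning that Korkut and Li observed in their experiments.
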